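\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}\def\ZZ{\mathbb{Z}}
\def\Cov{\operatorname{Cov}}\def\one{\mathbf{1}}

\title{The Shape of a Planar Lake from One Uncalibrated Station under Uniform Poisson Pollution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chemical falls on a lake in Poisson drops, disperses and decays. One station reports an unknown nondecreasing function of the stationary concentration at a single point, at discrete times and with Gaussian noise. We prove that the law of these readings determines the lake up to a rigid motion, together with the sensor, the dilution rate and the boundary condition (Neumann or Dirichlet). This holds for every bounded planar domain with piecewise smooth Lipschitz boundary and every interior station, provided the drops fall uniformly near the station and the sensor is strictly increasing on some interval. If this interval reaches neither zero nor infinity, countably many release rates are excluded. The analogous statement is false in every dimension $d\ge6$. For the river model of Liang, Xiong and Zhao, with a point station and a bounded sensor of the same kind, we obtain consistent estimators and filters without knowing the sensor, apart from one mirror-symmetric case.
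\end{abstract}

\section{Introduction}

How much can be learned from one pollution monitoring station? Let a lake occupy a bounded domain $D\subset\RR^2$, with a station at the point $0\in D$. Unit drops of a chemical arrive at the points $(\tau,y)$ of a Poisson process $N$ on $\RR\times D$ with intensity $d\tau\,\Lambda(dy)$. As in the models of Kallianpur and Xiong \cite{KX}, the concentration solves
\begin{equation}\label{signal}
\partial_tU(t,x)=\Delta U(t,x)-\alpha U(t,x)+\sum_{(\tau,y)\in N}\delta_\tau(t)\delta_y(x).
\end{equation}
Here $\alpha>0$ is the dilution rate, the shore is either reflecting (Neumann) or absorbing (Dirichlet), and we take the stationary solution. The station reports
\begin{equation}\label{obs}
Y_i=h(Z_i)+\varepsilon_i,\qquad Z_t=U(t,0),\qquad i=1,2,\ldots,
\end{equation}
where the $\varepsilon_i$ are independent standard normal variables, independent of $N$. The units of time and length are chosen so that the sampling step and the dispersion coefficient equal one. The sensor $h$ is nondecreasing. It may be constant below a detection limit and above a saturation level.

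Liang, Xiong and Zhao \cite{LXZ} studied such a model on a river with one source. They estimated the location and intensity of the source and used the estimates to approximate the optimal filter. In their work the medium and the sensor are known, and identifiability of the two parameters is a hypothesis. Our aim is to find out what the readings identify when the medium, the sources and the sensor are all unknown. The readings are ergodic, so one infinite record almost surely determines their law. The question is what this law determines.

For the domain, this is a relative of Kac's question \cite{Kac} about hearing the shape of a drum. Gordon, Webb and Wolpert \cite{GWW} showed that the spectrum does not determine a planar domain. Buser, Conway, Doyle and Semmler \cite{BCDS} found two non-congruent domains with marked points at which even the Dirichlet heat kernels $P_t(0,0)$ agree; see Wyman and Xi \cite{WX} for what such pointwise data can detect. If the drops in \eqref{signal} are replaced by Gaussian white noise, the law of the signal at the station depends only on $\alpha$ and $P_t(0,0)$. Those two domains are then indistinguishable.

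Known positive results for unknown or random sources usually rely on many receivers. Helin, Lassas and Oksanen \cite{HLO} and de Hoop et al.\ \cite{HILS} observe a whole boundary, and Ilmavirta et al.\ \cite{ISTU} observe unlabelled waves on an open set. Dokmani\'c et al.\ \cite{Dok} recover convex polyhedral rooms from several microphones. Other ways of recovering geometry from enriched scalar or spectral data are studied in the recent preprints \cite{Assaad,Hard}. On the statistical side, the use of higher cumulants to identify a non-Gaussian linear process is classical; see Lii and Rosenblatt \cite{LR}, and Ilhe et al.\ \cite{Ilhe} for inference on shot noise. Taleb, Sol\'e and Jutten \cite{TSJ} considered unknown invertible sensors. Ibragimov \cite{Ibr} gave conditions under which an infinitely divisible law is determined by its values on a half-line.

Our main result, Theorem \ref{main}, says that under Poisson forcing there are no indistinguishable planar domains with piecewise smooth Lipschitz boundary. We assume that $\Lambda$ is uniform near the station and that $h$ is strictly increasing on some interval. If that interval reaches neither $0$ nor $\infty$, we exclude countably many values of the total release rate. Nothing is assumed to be generic in the geometry. Eigenvalues may be multiple, and the station may lie on infinitely many nodal lines, so the modes seen at the station need not be complete. The proof rests instead on a rigidity property of the Helmholtz equation in two variables. Some restriction on the dimension is necessary: the conclusion fails for convex domains in every dimension $d\ge6$.

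Section 2 calibrates the sensor, removes its censoring, and recovers the distribution of the response to one drop. Section 3 recovers the lake from this distribution and gives the counterexample. Section 4 returns to estimation and filtering on the river. Section 5 lists what remains open.

\section{Statistical identification}

This section uses no geometry. A \emph{model} consists of a measure space $(E,\Lambda)$ with $0<\lambda=\Lambda(E)<\infty$, a nondecreasing sensor $h:(0,\infty)\to\RR$, and \emph{pulses}
\begin{equation}\label{pulse}
G_y(t)=\sum_{j\ge0}u_j(y)e^{-\mu_jt}>0,\qquad y\in E,\ t>0 .
\end{equation}
We assume that $0<\mu_0<\mu_1<\cdots\to\infty$, that the $u_j$ are measurable, that $u_0$ is positive and bounded, and that
\begin{equation}\label{summable}
\sum_j\|u_j/u_0\|_\infty e^{-\mu_jt}<\infty\qquad\text{for all }t>0 .
\end{equation}
Thus each pulse is analytic, and $G_y(t)\sim u_0(y)e^{-\mu_0t}$ uniformly in $y$ as $t\to\infty$. The readings are given by \eqref{obs} with
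\[
Z_t=\sum_{(\tau,y)\in N,\ \tau<t}G_y(t-\tau).
\]
The \emph{pulse measure} $\nu$ is the image of $\Lambda$ on $C(0,\infty)$ under $y\mapsto G_y$. It records which pulses occur and how often, but not where they come from. Objects belonging to a second model carry a tilde.

For $t>0$ write $Z_t=X_t+W_t$, where $X_t$ comes from the drops before time $0$. The process $W$ is independent of $(Z_0,X)$. The variable $S=\sum_{\tau<0}e^{\mu_0\tau}$ has all exponential moments, and
\begin{equation}\label{modes}
X_t=\sum_jA_je^{-\mu_jt},\qquad |A_j|\le\|u_j\|_\infty S,\qquad
0\le X_t\le CSe^{-\mu_0t}\quad(t\ge1).
\end{equation}
In particular, $Z_{t_1},\ldots,Z_{t_m}$ become asymptotically independent as the gaps between the times grow. We use Mecke's formula and the Harris--FKG inequality for Poisson processes \cite[Chapters 4 and 20]{LP}. The latter says that increasing square-integrable functionals have nonnegative covariance.

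\begin{lemma}\label{density}
The variable $Z_0$ has a density $p$ which is positive almost everywhere on $(0,\infty)$.
\end{lemma}

\begin{proof}
A nonconstant analytic function of a uniform variable has a density. Hence the contribution of the last $R$ time units has a law of the form
\begin{equation}\label{recent}
e^{-\lambda R}\delta_0+p_R(z)\,dz .
\end{equation}
The singular part of the law of $Z_0$ therefore has mass at most $e^{-\lambda R}$ for every $R$, and so vanishes.

Choose $\epsilon>0$ with $\Lambda\{G_y(1)>\epsilon\}>0$. A $C^1$ function maps null sets to null sets, so Lebesgue measure on $(0,\epsilon)$ is absolutely continuous with respect to the image of $dt\,\Lambda(dy)$ under $G_y(t)$. If $\PP(Z_0\in B)=0$, Mecke's formula then gives
\[
\int_{(0,\epsilon)^n}\PP(Z_0+x_1+\cdots+x_n\in B)\,dx=0\qquad\text{for all }n .
\]
Thus $B\cap(Z_0,\infty)$ is almost surely Lebesgue null. Finally, $Z_0$ takes arbitrarily small values with positive probability, by \eqref{modes} and $\PP(W_t=0)>0$.
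\end{proof}

A \emph{working range} of $h$ is an open interval $J\subset\RR$ meeting $(0,\infty)$ such that $h$ is strictly increasing on $J\cap(0,\infty)$. A range that reaches down to $0$ may thus be taken to contain $0$. We put $p=0$ on the negative axis and introduce the condition
\begin{center}
(N)\quad the distributions $p,p',p'',\ldots$ are linearly independent on $J$.
\end{center}
Equivalently, $p$ does not agree almost everywhere on $J$ with an exponential polynomial.

\begin{lemma}\label{condN}
Condition {\rm(N)} holds in each of the following cases.
\begin{itemize}
\item[(i)] $0\in J$.
\item[(ii)] $\sup J=\infty$, and $\EE e^{vZ_0}$ is either finite for all $v>0$ or infinite for all $v>0$.
\item[(iii)] $\lambda$ lies outside a countable set which depends only on the pulses and on $\Lambda_1=\Lambda/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A nonzero exponential polynomial cannot vanish on an interval.

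(ii) An exponential polynomial is integrable at $+\infty$ exactly when all its exponents have negative real part. A density of this form has some, but not all, exponential moments.

(iii) Fix an integer $n\ge1$ and an interval $J$ with positive rational endpoints. It suffices to show that $p_\lambda,\ldots,p_\lambda^{(n)}$ are dependent on $J$ for only countably many $\lambda$. Suppose otherwise.

The characteristic function of $Z_0$ is $e^{\lambda\psi}$, where
\[
|\psi(\xi)|=\Big|\iint(e^{i\xi G_y(t)}-1)\,dt\,\Lambda_1(dy)\Big|\le C\log(2+|\xi|).
\]
By Fourier inversion, $\int fp_\lambda$ is an entire function of $\lambda$ for each $f\in C_c^\infty(J)$. So all determinants $\det(\int f_k^{(l)}p_\lambda)_{0\le k,l\le n}$, with $f_k\in C_c^\infty(J)$, vanish identically in $\lambda$. Hence every $p_\lambda$ solves on $J$ a nontrivial linear equation with constant coefficients and of order at most $n$. The same holds for the probability density $q_\lambda(z)\propto e^{-\lambda z}p_\lambda(z)$. If $m_0,\ldots,m_{2n}$ are the $q_\lambda$-masses of consecutive subintervals of $J$ of equal length, it follows that
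\begin{equation}\label{hankel}
\det(m_{k+l})_{0\le k,l\le n}=0 .
\end{equation}

Now let $\lambda\to\infty$. For $v>0$,
\[
\frac1\lambda\log\int e^{\lambda(1-v)z}q_\lambda(z)\,dz
=-\iint\big(e^{-\lambda G_y(t)}-e^{-\lambda vG_y(t)}\big)\,dt\,\Lambda_1(dy)\longrightarrow-\frac{\log v}{\mu_0}.
\]
Indeed, bounded time intervals contribute nothing in the limit. For large $t$ we use the uniform asymptotics of $G_y$, the bound $|e^{-x}-e^{-vx}|\le C\min(x,1/x)$, and Frullani's integral. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives a large deviation principle for $q_\lambda$ with the strictly convex rate
\[
I(z)=z-\mu_0^{-1}-\mu_0^{-1}\log(\mu_0z).
\]
Place the subintervals where $I$ is monotone. Then $-\lambda^{-1}\log m_k$ converges to a strictly convex sequence $I_k$. By Jensen's inequality, $\sum_kI_{k+\pi(k)}$ is minimized by exactly one permutation, $\pi(k)=n-k$. That term dominates the determinant for large $\lambda$, contradicting \eqref{hankel}.
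\end{proof}

The next lemma calibrates the sensor on its working range. The idea is that the remote past acts on the present as a small translation.

\begin{lemma}\label{calib}
Suppose that two models give the same law of readings, and that $J$ is a working range of $h$. There are $c>0$ and $c'\in\RR$ such that $Z'=\tilde Z/c+c'$ satisfies
\begin{equation}\label{window}
\EE\Psi(Z_{t_1},\ldots,Z_{t_m})=\EE\Psi(Z'_{t_1},\ldots,Z'_{t_m})
\end{equation}
for all $m$, all integers $t_1,\ldots,t_m$, and all $\Psi\in C_c(J^m)$.
\end{lemma}

\begin{proof}
Dividing characteristic functions by that of the noise shows that $(h(Z_i))_i$ and $(\tilde h(\tilde Z_i))_i$ have the same law. Let $F,\tilde F$ be the distribution functions of $Z_0,\tilde Z_0$, and put $\varphi=\tilde F^{-1}\circ F$. By Lemma \ref{density}, $\varphi$ and $\varphi^{-1}$ are locally absolutely continuous on $(0,\infty)$, and $\varphi'=p/(\tilde p\circ\varphi)$ almost everywhere.

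For $z\in J_+=J\cap(0,\infty)$ we have $\{h>h(z)\}=(z,\infty)$. The set $\{\tilde h>h(z)\}$ is a half-line of the same probability, so its endpoint is $\varphi(z)$. Thus the families
\begin{equation}\label{indicators}
\one\{Z_i>z\}\quad\text{and}\quad\one\{\tilde Z_i>\varphi(z)\},\qquad i\in\ZZ,\ z\in J_+,
\end{equation}
have the same finite-dimensional laws. It remains to show that $\varphi$ is affine on $J_+$.

Fix $z_0\in J_+$ and set
\[
C_k(z)=\Cov(\one\{Z_0>z_0\},\one\{Z_k>z\}),\qquad
\kappa_k(x)=\Cov(\one\{Z_0>z_0\},\one\{X_k>x\}).
\]
Then $C_k(z)=\EE\kappa_k(z-W_k)$. The function $\kappa_k$ vanishes for $x<0$ and is nonnegative by the Harris--FKG inequality. By Mecke's formula, its integral is
\[
m_k=\Cov(\one\{Z_0>z_0\},X_k)=\iint G_y(s+k)\,\PP\big(z_0-G_y(s)<Z_0\le z_0\big)\,ds\,\Lambda(dy).
\]
So $e^{\mu_0k}m_k$ has a positive limit. On the other hand, $\int x\kappa_k(x)\,dx\le\EE X_k^2=O(e^{-2\mu_0k})$. The probability densities $\kappa_k/m_k$ therefore converge weakly to $\delta_0$.

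Split off from $W_k$ the contribution of the last $R$ time units. The law of the remainder, convolved with $\kappa_k/m_k$, converges weakly to the law of $X_R$. Convolution with the function $p_R$ of \eqref{recent} turns weak convergence into $L^1$ convergence. Hence $\limsup_k\|C_k/m_k-p\|_1\le2e^{-\lambda R}$ for every $R$, and $C_k/m_k\to p$ in $L^1$.

Do the same in the second model, with threshold $\varphi(z_0)$. By \eqref{indicators}, $C_k=\tilde C_k\circ\varphi$ on $J_+$. Along a subsequence on which both limits hold almost everywhere,
\[
\tilde m_k/m_k\longrightarrow p(z)/\tilde p(\varphi(z))=\varphi'(z)\qquad\text{for almost every }z\in J_+ .
\]
The left side does not depend on $z$, so $\varphi(z)=c(z-c')$ on $J_+$. If $0\in J$, then $c'=0$ because $\varphi(0+)=0$, and the indicators for $z\le0$ agree trivially. This proves \eqref{window}.
\end{proof}

We now show that the part of the law seen through $J$ determines all of it.

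\begin{theorem}\label{pulses}
Suppose that two models give the same law of readings, and that the first has a working range satisfying {\rm(N)}. Then there is $c>0$ such that $\tilde\nu$ is the image of $\nu$ under $g\mapsto cg$, and $\tilde h(cz)=h(z)$ for almost every $z>0$.
\end{theorem}

\begin{proof}
Rescale the pulses and the sensor of the second model so that $c=1$ in Lemma \ref{calib}. For $f\in C_c^\infty(J)$, $T=(t_1,\ldots,t_m)\in(0,\infty)^m$ and $\xi\in\RR^m$, put
\[
K_f(T,\xi)=\frac{\EE[f(Z_0)e^{\xi\cdot X_T}]}{\EE e^{\xi\cdot X_T}},\qquad
\tilde K_f(T,\xi)=\frac{\EE[f(Z'_0)e^{\xi\cdot\tilde X_T}]}{\EE e^{\xi\cdot\tilde X_T}},
\]
where $X_T=(X_{t_1},\ldots,X_{t_m})$. Both functions are real analytic in $\xi$.

\emph{Step 1: an expansion at large lags.} Fix $n\ge m$ and $\Psi\in C_c^\infty(J^m)$. We claim that, as $k\to\infty$,
\begin{equation}\label{expansion}
\EE[f(Z_0)\Psi(Z_{k+T})]=\sum_{|\gamma|\le n}\frac{\partial_\xi^\gamma K_f(k+T,0)}{\gamma!}\,\EE[\partial^\gamma\Psi(Z_T)]+O(e^{-(n+1)\mu_0k}).
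\end{equation}
Write $X=X_{k+T}$ and $\psi(x)=\EE\Psi(x+W_{k+T})$. The derivatives of $\psi$ are bounded uniformly in $k$. The left side is $\EE[f(Z_0)\psi(X)]$, and $\EE\partial^\gamma\Psi(Z_T)=\EE\partial^\gamma\psi(X)$ by stationarity.

If $\psi$ is replaced by a polynomial of degree at most $n$, the formula is exact. This is the Leibniz rule applied to $\EE[f(Z_0)e^{\xi\cdot X}]=K_f\,\EE e^{\xi\cdot X}$. The Taylor remainder of $\psi$ at $0$ has $\gamma$-th derivative $O(|x|^{n+1-|\gamma|})$, while $\partial^\gamma_\xi K_f(k+T,0)=O(e^{-|\gamma|\mu_0k})$ by \eqref{modes}. This proves \eqref{expansion}. The same expansion holds for $Z'$ and $\tilde K_f$.

\emph{Step 2: $K_f=\tilde K_f$.} By (N), there are $f_0,\ldots,f_n\in C_c^\infty(J)$ with $\EE f_i^{(l)}(Z_0)=\delta_{il}$ for $0\le i,l\le n$. Put $\Psi_\eta=f_{\eta_1}\otimes\cdots\otimes f_{\eta_m}$. The matrix
\[
\big(\EE\,\partial^\gamma\Psi_\eta(Z_T)\big)_{|\gamma|,|\eta|\le n}
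\]
tends to the identity as the gaps $t_{i+1}-t_i$ grow. It is therefore invertible when all gaps exceed some $L$. For integer $T$ and $k$, both this matrix and the left side of \eqref{expansion} are the same in the two models, by \eqref{window}. With $\mu_*=\min(\mu_0,\tilde\mu_0)$ we obtain, for such $T$,
\begin{equation}\label{fast}
d(k+T)=O(e^{-(n+1)\mu_*k}),\qquad d(T):=\partial_{\xi_1}\cdots\partial_{\xi_m}(K_f-\tilde K_f)(T,0).
\end{equation}

The mixed derivative of $K_f$ is the joint cumulant of $f(Z_0),X_{t_1},\ldots,X_{t_m}$, which is multilinear. By \eqref{modes}, $d(T)=\sum_\omega d_\omega e^{-\omega\cdot T}$, with absolute convergence on $(0,\infty)^m$. Here each $\omega_i$ ranges over the exponents of the two models. By \eqref{fast}, for each $w<(n+1)\mu_*$ the finite sum
\[
\sum_{\omega_1+\cdots+\omega_m=w}d_\omega e^{-\omega\cdot T}
\]
vanishes at every positive integer $T$ with gaps exceeding $L$. Distinct real exponentials are linearly independent on this set, so these $d_\omega$ vanish. Since $n$ is arbitrary, $d=0$ on all of $(0,\infty)^m$.

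Allowing repeated times gives equality of all derivatives of positive order of $K_f$ and $\tilde K_f$ at $\xi=0$. The values at $0$ agree by \eqref{window}. Hence $K_f=\tilde K_f$.

\emph{Step 3: removing the window.} Take a nonnegative $f$ with $\EE f(Z_0)>0$, and let $\xi\le0$ and $v>0$. Append to $T$ a time $t$ with coefficient $-v$, and let $t\downarrow0$. Since $X_t\to Z_0$ almost surely,
\[
K_f\big((t,T),(-v,\xi)\big)\longrightarrow\frac{K_{f_v}(T,\xi)}{M(v,T,\xi)},\qquad
M(v,T,\xi)=\frac{\EE e^{-vZ_0+\xi\cdot X_T}}{\EE e^{\xi\cdot X_T}},
\]
where $f_v(z)=e^{-vz}f(z)$. Step 2 applies to both $f$ and $f_v$, and $K_{f_v}>0$. Therefore $M=e^{-vc'}\tilde M$, where $\tilde M$ is defined from $\tilde Z_0$ and $\tilde X$.

At $\xi=0$ this says that $Z_0$ and $\tilde Z_0+c'$ have the same law. Lemma \ref{density} forces $c'=0$. The nondecreasing functions $h$ and $\tilde h$ now send the law of $Z_0$ to the same law, so they agree almost everywhere.

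\emph{Step 4: the pulse measure.} Let $\mathcal N$ be the image of $ds\,\Lambda(dy)$, $s>0$, on $C[0,\infty)$ under $(s,y)\mapsto G_y(s+\cdot)$. The exponential formula for Poisson processes gives
\[
-\log M(1,T,\xi)=\int(1-e^{-g(0)})\,e^{\sum_i\xi_ig(t_i)}\,\mathcal N(dg).
\]
These Laplace transforms determine the finite measure $(1-e^{-g(0)})\mathcal N(dg)$. Since $g(0)>0$, we get $\mathcal N=\tilde{\mathcal N}$. Finally,
\[
\int\prod_ig(t_i+r)\,\mathcal N(dg)=\int_r^\infty\!\!\int\prod_ig(t_i+s)\,\nu(dg)\,ds .
\]
Differentiating at $r=0$ shows that $\nu$ and $\tilde\nu$ have the same moments of positive order. Each coordinate $g(t)$ is bounded and strictly positive under both measures, so $\nu=\tilde\nu$.
\end{proof}

\section{Shape identification}

The onset of a pulse from near the station reveals the distance of its drop, but not the direction. The pulse measure therefore gives the joint distribution of the functions $u_j$ on each small circle. The following theorem restores the missing angle. We write $(x_1,x_2)=(r\cos\theta,r\sin\theta)$.

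\begin{theorem}\label{rigidity}
Let $\sigma_j\ge0$, $j\ge0$, be distinct, and let $u_j,\tilde u_j$ be real solutions of $\Delta u=-\sigma_ju$ in a disc centred at $0$. Suppose that
\begin{itemize}
\item[(i)] for each $r$, the sequences $(u_j(r,\theta))_j$ and $(\tilde u_j(r,\theta))_j$ have the same law when $\theta$ is uniform;
\item[(ii)] either none or infinitely many of the $u_j$ are non-radial.
\end{itemize}
Then there is $R\in O(2)$ such that $u_j=\tilde u_j\circ R$ for all $j$.
\end{theorem}

\begin{proof}
\emph{Step 1: the first two moments.} Separation of variables gives
\[
u_j=\sum_{m\in\ZZ}a_{jm}e^{im\theta}r^{|m|}B_{jm}(r),
\]
where $B_{jm}(0)=1$ and $B_{jm}$ depends only on $\sigma_j$ and $|m|$. Compare the means on circles, and then compare the mean squares power by power in $r$. This yields
\begin{equation}\label{moduli}
a_{j0}=\tilde a_{j0},\qquad|a_{jm}|=|\tilde a_{jm}|\quad\text{for all }j,m .
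\end{equation}
If all $u_j$ are radial, we are done. Otherwise fix a non-radial $u=u_{j_0}$ and put $\tilde u=\tilde u_{j_0}$. Let $\bar u(r)$ be their common mean, and let $q\ge1$ be the least positive index with $a_{j_0q}\ne0$. After rotating each family, the functions
\[
H=\frac{u-\bar u}{2|a_{j_0q}|r^q},\qquad\tilde H=\frac{\tilde u-\bar u}{2|a_{j_0q}|r^q}
\]
both equal $\sin q\theta$ at $r=0$. They are analytic in $(r,\theta)$, including at $r=0$.

\emph{Step 2: matching branches.} For $|z|<1/2$ and small $r\ge0$, the equation $H(r,\theta)=z$ has exactly $2q$ solutions $\theta_l(r,z)$, $0\le l<2q$. They are analytic, and
\[
\theta_l(0,z)=\big(l\pi+(-1)^l\arcsin z\big)/q .
\]
Put $\Gamma_l(r,z)=(u_j(r,\theta_l(r,z)))_j$, and define $\tilde\theta_l,\tilde\Gamma_l$ likewise. By analyticity, any two of the maps $\Gamma_l,\tilde\Gamma_l$ either coincide or differ almost everywhere. Conditioning the laws in (i) on the value of $H$ gives, for almost every $(r,z)$,
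\begin{equation}\label{branches}
\sum_l|\partial_z\theta_l|\,\delta_{\Gamma_l}=\sum_l|\partial_z\tilde\theta_l|\,\delta_{\tilde\Gamma_l}.
\end{equation}
Hence $\Gamma_0\equiv\tilde\Gamma_l$ for some $l$. The isometry $\theta\mapsto l\pi/q+(-1)^l\theta$ preserves $\sin q\theta$. Composing the second family with it, we may take $l=0$. On a small sector around $\theta=0$ we then have
\begin{equation}\label{match}
u_j(r,\theta)=\tilde u_j(r,\Phi(r,\theta))\quad\text{for all }j,
\end{equation}
where $\Phi=\tilde\theta_0(r,H(r,\theta))$ is analytic and $\Phi(0,\theta)=\theta$.

If $\Phi\equiv\theta$, analytic continuation finishes the proof. So suppose that
\[
\Phi=\theta+\chi+O(r^{n+1}),\qquad\chi=r^n\phi(\theta)\not\equiv0,\qquad n\ge1 .
\]

\emph{Step 3: only one distortion is possible.} We show that
\begin{equation}\label{exception}
q=n=1,\qquad\chi=Cx_2,\qquad u-\tilde u=C'x_1x_2+O(r^3),\qquad C,C'\ne0 .
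\end{equation}
Let $V$ be the linear span of the functions $\partial_\theta\tilde u_j$. Since $\partial_\theta$ commutes with $\Delta$, the space $V$ is invariant under $\Delta$. It is infinite-dimensional by (ii) and \eqref{moduli}. Let $\mathcal G_m$ be the space of degree $m$ Taylor terms of those elements of $V$ which are $O(r^m)$. Then $\Delta\mathcal G_m\subset\mathcal G_{m-2}$, and $Q_0=r^q\cos q\theta$ belongs to $\mathcal G_q$. Infinitely many $\mathcal G_m$ are nonzero, because a nonzero analytic function has a nonzero Taylor series.

Let $Q\in\mathcal G_m$ come from $\partial_\theta\tilde w$, where $\tilde w=\sum c_j\tilde u_j$ is a finite sum, and put $w=\sum c_ju_j$. By \eqref{match}, on the sector,
\begin{equation}\label{difference}
w-\tilde w=\int_\theta^{\Phi(r,\theta)}\partial_\theta\tilde w(r,\theta')\,d\theta'=\chi Q+O(r^{n+m+1}).
\end{equation}
So $\chi Q$ is the Taylor term of degree $n+m$ of the analytic function $w-\tilde w$. The pair $\Delta w,\Delta\tilde w$ is of the same form. Hence the term of degree $n+m-2$ of $\Delta(w-\tilde w)$ is $\chi\Delta Q$; for $m=1$ both are zero. We conclude that $\Delta(\chi Q)=\chi\Delta Q$, that is,
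\begin{equation}\label{transport}
2\nabla\chi\cdot\nabla Q+Q\Delta\chi=0 .
\end{equation}
For $Q=r^mf(\theta)$ this reads
\begin{equation}\label{ode}
2\phi'f'+\big((2nm+n^2)\phi+\phi''\big)f=0 .
\end{equation}
Taking $Q=Q_0$ shows that $\phi$ is not constant. Restrict to an interval of angles on which $\phi$, $\phi'$ and $\cos q\theta$ do not vanish. Choose $g>0$ with $g'/g=-n\phi/\phi'$, and put $s=rg(\theta)$. Then $g'\ne0$ and $\nabla s\cdot\nabla\chi=0$. Solving \eqref{ode} shows that every element of $\mathcal G_m$ is a multiple of $Q_0s^{m-q}$ on this subsector.

For infinitely many integers $k\ge2$ we therefore have $\Delta(Q_0s^k)=C_kQ_0s^{k-2}$, with constants $C_k$. As $Q_0$ is harmonic, this means
\[
(k-1)|\nabla s|^2+s\big(\Delta s+2\nabla s\cdot\nabla Q_0/Q_0\big)=C_k/k .
\]
Using two values of $k$ shows that $|\nabla s|^2=g^2+g'^2$ is constant. Since $g'\ne0$, we get $g''+g=0$, so $s$ is a linear function of $x$.

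Let $\ell$ be a unit linear coordinate orthogonal to $s$. The function $\chi$ is homogeneous of degree $n$ and constant in the direction $\nabla s$, so $\chi=C\ell^n$. Now \eqref{transport} becomes the polynomial identity
\[
2\ell\,\partial_\ell Q_0+(n-1)Q_0=0 .
\]
The operator on the left multiplies $s^i\ell^{k}$ by $2k+n-1$. Hence $n=1$, and $Q_0$ is a multiple of $s^q$. Harmonicity forces $q=1$. So $Q_0=x_1$ and $\ell=\pm x_2$. Applying \eqref{difference} to $w=u$ completes \eqref{exception}.

\emph{Step 4: a reflection removes this distortion.} Each family now has two branches. Since $\tilde\theta_0=\Phi(r,\theta_0)$ and $\partial_\theta\Phi=1+Cr\cos\theta+O(r^2)$, the weights $|\partial_z\theta_0|$ and $|\partial_z\tilde\theta_0|$ differ on an open set.

We claim that $\tilde\Gamma_1\equiv\Gamma_0$. Otherwise the right side of \eqref{branches} has, almost everywhere, a second atom besides $\Gamma_0=\tilde\Gamma_0$. This atom must be $\Gamma_1$. The masses at $\Gamma_0$ are then the two weights above, which would have to agree. This proves the claim.

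Step 2 can thus be carried out with $l=1$ as well, that is, with the reflected family $\hat u_j(x_1,x_2)=\tilde u_j(-x_1,x_2)$. By \eqref{exception}, the Taylor polynomials of degree two of $u$ and $\tilde u$ differ exactly in the coefficient of $x_1x_2$. By \eqref{moduli} with $m=2$, these two coefficients have equal absolute value, so they are opposite. The common linear term is a multiple of $x_2$. Consequently $u-\hat u_{j_0}=O(r^3)$, and \eqref{exception} fails for the reflected family. Its map $\Phi$ must therefore be $\theta$, and $u_j=\hat u_j$ for all $j$.
\end{proof}

We can now treat \eqref{signal}. A \emph{lake} consists of
\begin{itemize}
\item a bounded connected Lipschitz domain $D\subset\RR^2$ containing $0$, whose boundary is a finite union of smooth arcs;
\item the Neumann or the Dirichlet condition on all of $\partial D$, and a number $\alpha>0$;
\item a finite measure $\Lambda$ on $D$ which equals $\rho\,dy$ near $0$, for some constant $\rho>0$.
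\end{itemize}
Away from the station $\Lambda$ is arbitrary, and it may contain point sources.

Let $P_t$ be the heat kernel of $D$ and $\psi_0$ its positive ground state, which is bounded. We use the standard facts that $P_t>0$ and
\begin{equation}\label{heat}
P_t(x,y)\le C_t\psi_0(x)\psi_0(y),\qquad P_t(x,y)\le Ct^{-1}e^{-|x-y|^2/(Ct)}\quad(t\le1);
\end{equation}
see \cite{DS} and \cite[Chapters 3 and 4]{Davies}. The first bound holds for all $t>0$. Let $\sigma_j$ be the distinct eigenvalues of $-\Delta$, and let $u_j(y)$ be the kernel of the $j$-th spectral projection at $(0,y)$. The pulses $G_y(t)=e^{-\alpha t}P_t(0,y)$ have the form \eqref{pulse} with $\mu_j=\alpha+\sigma_j$. Condition \eqref{summable} follows from the finiteness of the heat trace and
\[
|u_j(y)|e^{-\sigma_jt/2}\le\big(P_{t/2}(0,0)P_{t/2}(y,y)\big)^{1/2}\le C_t'u_0(y).
\]
Here is the main result.

\begin{theorem}\label{main}
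Consider two lakes with nondecreasing sensors. Suppose that the first sensor has a working range $J$, and that one of the following holds:
\begin{itemize}
\item[(a)] $0\in J$ or $\sup J=\infty$;
\item[(b)] $\lambda=\Lambda(D)$ lies outside the countable set of Lemma \ref{condN}(iii).
\end{itemize}
Then the two sequences of readings have the same law if and only if, after an orthogonal transformation of the second lake,
\[
D=\tilde D,\qquad\alpha=\tilde\alpha,\qquad h=\tilde h\ \text{almost everywhere},
\]
the boundary conditions agree, and $\Lambda,\tilde\Lambda$ have the same image under $y\mapsto G_y$.
\end{theorem}

\begin{proof}
Sufficiency follows from the definition of $Z$ and Lemma \ref{density}. We prove necessity.

\emph{Step 1: drops near the station.} Fix a closed disc in $D$ centred at $0$. The difference between $P_t(0,\cdot)$ and the free heat kernel solves the heat equation there with zero initial data. By \eqref{heat} it is $O(e^{-\delta/t})$ on the boundary circle, for some $\delta>0$. By the maximum principle it is $O(e^{-\delta/t})$ in the disc. So for small $|y|$ there is $\delta'>0$ with
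\begin{equation}\label{short}
G_y(t)=\frac1{4\pi t}\,e^{-\alpha t-|y|^2/(4t)}\big(1+O(e^{-\delta'/t})\big),\qquad t\downarrow0 .
\end{equation}
Integrating over $|y|^2<t$ shows that $\iint(e^{vG_y(t)}-1)\,dt\,\Lambda(dy)=\infty$ for every $v>0$. Thus $Z_0$ has no exponential moments, and (N) holds in all the stated cases by Lemma \ref{condN}. By Theorem \ref{pulses}, $\tilde\nu$ is the image of $\nu$ under $g\mapsto cg$.

The functional
\[
\mathsf d(g)=\liminf_{t\downarrow0}\big(-4t\log g(t)\big)
\]
is unchanged when $g$ is multiplied by $c$. We have $\mathsf d(G_y)=|y|^2$ for small $|y|$, and $\mathsf d(G_y)\ge4|y|^2/C$ for all $y$. For small $r_0$, the pulses with $\mathsf d<r_0^2$ are therefore exactly those from $|y|<r_0$, in both lakes. Comparing these pulses through \eqref{short} gives $c=1$ and $\alpha=\tilde\alpha$. Comparing their total masses gives $\rho=\tilde\rho$. In particular $h=\tilde h$ almost everywhere.

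\emph{Step 2: local agreement.} Index both families $u_j,\tilde u_j$ by the union of the two spectra, inserting zero functions where needed. The coefficients of a Dirichlet series are measurable functions of its sum. Hence $(|y|,(u_j(y))_j)$ and $(|y|,(\tilde u_j(y))_j)$ have the same law when $y$ is uniform in $\{|y|<r_0\}$. This gives hypothesis (i) of Theorem \ref{rigidity} for almost every $r$, and then for every $r$ by continuity.

If only finitely many $u_j$ are non-radial, then for small $|y|=|y'|$ the difference $G_y-G_{y'}$ is a finite sum of exponentials. By Step 1 it vanishes to infinite order at $t=0$, so it is zero and all $u_j$ are radial. This is hypothesis (ii).

After an orthogonal transformation, $u_j=\tilde u_j$ near $0$ for all $j$. By analyticity this holds throughout the component $\Omega$ of $D\cap\tilde D$ containing $0$. The boundary conditions agree, since the exponent $\alpha$ occurs in the pulses exactly in the Neumann case.

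\emph{Step 3: an absorbing shore.} The function $u_0$ is positive in $D$, and $\tilde u_0$ tends to zero at $\partial\tilde D$. A point of $D\cap\partial\Omega$ would lie on $\partial\tilde D$, and $u_0$ would vanish there. So there is no such point, and $\Omega=D$ by connectedness. Symmetrically, $\Omega=\tilde D$.

\emph{Step 4: a reflecting shore.} Fix $j\ge1$. The function $u_j$ belongs to $H^1(D)$. Away from the finitely many corners it is smooth up to the boundary, with zero normal derivative. Let $d_1$ be the distance to the corners and $d_2$ the distance to $\partial D$. Put
\[
\eta=\min\{1,(d_1/\delta-1)_+\}\,\min\{1,(d_2/\epsilon-1)_+\}
\]
on $D$, omitting the first factor if there are no corners. The gradient of the first factor is bounded in $L^2$ and is supported where $d_1\le2\delta$. In the boundary layer away from the corners, $\nabla u_j\cdot\nabla d_2=O(\epsilon)$. Letting first $\epsilon\to0$ and then $\delta\to0$, we get $\eta\to1$ in $D$ and $\int_D|\nabla u_j\cdot\nabla\eta|\to0$.

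Define $\tilde\eta$ in the same way. The restriction of $\eta\tilde\eta$ to $\Omega$ has compact support in $\Omega$, and $u_j=\tilde u_j$ there. Hence
\[
\sigma_j\Big|\int_\Omega\eta\tilde\eta\,u_j\Big|
\le\int_D|\nabla u_j\cdot\nabla\eta|+\int_{\tilde D}|\nabla\tilde u_j\cdot\nabla\tilde\eta|\longrightarrow0 .
\]
So $\int_\Omega u_j=0$ for every $j\ge1$, and $\int_\Omega P_t(0,y)\,dy=|\Omega|/|D|$ for all $t$. The left side tends to $1$ as $t\downarrow0$. Thus $\Omega$ has full measure in $D$, and likewise in $\tilde D$. The two domains have the same closure. A Lipschitz domain is the interior of its closure, so $D=\tilde D$.

In both cases $G=\tilde G$, and the last assertion is the equality $\nu=\tilde\nu$.
\end{proof}

The next theorem shows that no argument independent of the dimension could prove this. The underlying family of orbits is Cartan's isoparametric family in the five-sphere \cite{Cartan}.

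\begin{theorem}\label{six}
For every $d\ge6$ there are non-congruent bounded convex domains in $\RR^d$, both containing $0$, for which the processes $Z$ have the same law when $\Lambda$ is Lebesgue measure. This holds for every $\alpha>0$ and for either boundary condition.
\end{theorem}

\begin{proof}
Identify $\RR^6$ with the real $2\times3$ matrices, and let $s_1\ge s_2\ge0$ be the singular values. Take the following balls of the operator norm and the nuclear norm:
\[
D=\{s_1<1\},\qquad\tilde D=\{s_1+s_2<\sqrt2\}.
\]
The functions invariant under $O(2)\times O(3)$ are the functions $f(s_1,s_2)$. The gradient of such a function has squared length $(\partial_1f)^2+(\partial_2f)^2$. The image of Lebesgue measure is a multiple of $s_1s_2(s_1^2-s_2^2)\,ds_1ds_2$. The reflection
\[
(s_1,s_2)\mapsto\big((s_1+s_2)/\sqrt2,\ (s_1-s_2)/\sqrt2\big)
\]
preserves the wedge $s_1\ge s_2\ge0$, the gradient length and this measure. It exchanges the inequalities defining $D$ and $\tilde D$.

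The reflection also preserves invariant Lipschitz functions and compactness of their supports. By averaging over the group, these functions give cores for the invariant parts of the Neumann and Dirichlet forms. So the reflection carries an orthonormal basis of invariant eigenfunctions of $D$ to one of $\tilde D$, with the same eigenvalues and the same values at $0$. Only invariant eigenfunctions contribute to $P_t(0,\cdot)$. Hence $\nu=\tilde\nu$.

Both domains are centrally symmetric, so a congruence would fix $0$. The points of the closure of $D$ farthest from $0$ are the matrices with orthonormal rows. They form a copy of $SO(3)$. For $\tilde D$ they are the rank one matrices of norm $\sqrt2$, which form $(S^1\times S^2)/\{\pm1\}$. The first space has finite fundamental group and the second does not, so the domains are not congruent.

For $d>6$, take products with $(-1,1)^{d-6}$. The heat kernels factor, and the farthest sets become finite disjoint unions of copies of the same two spaces.
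\end{proof}

\section{Estimation and filtering on a river}

We return to the setting of \cite{LXZ}, in the stationary regime and with a point station $x_0\in[0,1]$. The coefficients $a>0$, $b\in\RR$, $\alpha>0$ and the position $x_0$ are known. Let $P_t$ be the kernel of $a\partial_x^2+b\partial_x$ on $[0,1]$ with Neumann conditions, taken with respect to $e^{bx/a}dx$. Drops are released at $\beta\in(0,1)$ at rate $\lambda$, and
\[
U_t(x)=\sum_{\tau<t}e^{-\alpha(t-\tau)}P_{t-\tau}(\beta,x),\qquad Z_t=U_t(x_0).
\]
This is a model in the sense of Section 2, with $u_0$ a constant independent of $\beta$. The pulse is bounded if $\beta\ne x_0$, and is of order $t^{-1/2}$ at $0$ otherwise. The moment condition of Lemma \ref{condN}(ii) therefore always holds.

Let $\Theta$ be a compact subset of $(0,1)\times(0,\infty)$. Let $\mathcal H$ be the set of nondecreasing sensors bounded in absolute value by a given constant, identified when they agree almost everywhere. With convergence at continuity points, $\mathcal H$ is compact and metrizable. The unknown is $\vartheta=(\beta,\lambda,h)\in\Theta\times\mathcal H$, with true value $\vartheta_0$.

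Choose continuous functions $f_r$ with $|f_r|\le1$, each depending on finitely many consecutive readings, whose expectations determine the law of the readings. Let $m_r(n)$ be the average of $f_r$ over the windows contained in $Y_1,\ldots,Y_n$, or zero if there is none. Let $\hat\vartheta_n$ be a measurable minimizer of
\[
\sum_{r\ge1}2^{-r}\,|m_r(n)-\EE_\vartheta f_r| .
\]
For a bounded continuous function $\phi$ on $C[0,1]$ and $y\in\RR^m$, put
\[
B_m(\vartheta,y)=\frac{\EE_\vartheta[\phi(U_m)R_y]}{\EE_\vartheta R_y},\qquad
R_y=\exp\sum_{i=1}^m\Big(y_ih(Z_i)-\tfrac12h(Z_i)^2\Big).
\]
By the Bayes formula, this is the filter based on $m$ readings.

\begin{theorem}\label{river}
Suppose that $(b,x_0)\ne(0,1/2)$ and that the true sensor has a working range $J$. Suppose also that $0\in J$, or $\sup J=\infty$, or the true rate lies outside the countable set of Lemma \ref{condN}(iii). Then $\vartheta_0$ is the only parameter giving the true law of readings, $\hat\vartheta_n\to\vartheta_0$ almost surely, and
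\[
\lim_{m\to\infty}\limsup_{n\to\infty}\ \sup_{j\ge m}\ \EE\Big|B_m(\hat\vartheta_n,Y_{j-m+1},\ldots,Y_j)-\EE[\phi(U_j)\mid Y_1,\ldots,Y_j]\Big|^2=0 .
\]
If $(b,x_0)=(0,1/2)$, the locations $\beta$ and $1-\beta$ are indistinguishable.
\end{theorem}

\begin{proof}
The last statement follows by reflection. For identifiability, let $(\beta',\lambda',h')$ give the same law as $\vartheta_0=(\beta,\lambda,h)$. Theorem \ref{pulses} yields $\lambda'=\lambda$ and $G_{\beta'}=cG_\beta$. Letting $t\to\infty$ gives $c=1$, so $h'=h$.

Put $\kappa=-b/(2a)$ and $k=(\kappa^2+s/a)^{1/2}$ for $s>0$. Up to a positive factor independent of $\beta$, the resolvent $\int_0^\infty e^{-st}P_t(\beta,x_0)\,dt$ equals $v_-(\beta)/v_-(x_0)$ for $\beta\le x_0$ and $v_+(\beta)/v_+(x_0)$ for $\beta\ge x_0$, where
\[
v_-(x)=e^{\kappa x}\Big(\cosh kx-\frac\kappa k\sinh kx\Big),\qquad
v_+(x)=e^{\kappa x}\Big(\cosh k(1-x)+\frac\kappa k\sinh k(1-x)\Big).
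\]
Both functions are strictly monotone. So if $\beta\ne\beta'$, we may assume $\beta<x_0<\beta'$. As $k\to\infty$ the ratio is asymptotic to $e^{\kappa(\beta-x_0)-k|\beta-x_0|}$. Equality of the pulses thus forces $x_0-\beta=\beta'-x_0$ and $\kappa=0$. The terms of order $k^2$ as $k\to0$ then give
\[
x_0^2-\beta^2=(1-x_0)^2-(1-\beta')^2,
\]
whence $x_0=1/2$. This case was excluded.

Realize the release times as $\tau_i/\lambda$, with $(\tau_i)$ a standard Poisson process. If $\vartheta_n\to\vartheta$, each $U_i$ converges almost surely in $C[0,1]$. By Lemma \ref{density}, $Z_i$ is almost surely a continuity point of $h$, so the sensor values converge too. Hence $\EE_\vartheta f_r$ is continuous in $\vartheta$, and $B_m$ is continuous in $(\vartheta,y)$.

By the ergodic theorem, the contrast converges almost surely, uniformly in $\vartheta$, to a continuous function whose only zero is $\vartheta_0$. Compactness gives $\hat\vartheta_n\to\vartheta_0$.

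For fixed $m$, the function $B_m$ is bounded and uniformly continuous on compact sets, and the law of the window does not depend on $j$. So replacing $\hat\vartheta_n$ by $\vartheta_0$ causes an $L^2$ error which tends to zero uniformly in $j$. Extend the readings to $i\in\ZZ$ and put $M_k=\EE[\phi(U_0)\mid Y_{-k+1},\ldots,Y_0]$. By stationarity the remaining error is $\EE|M_m-M_j|^2\le\EE|M_m-M_\infty|^2$. This tends to zero by martingale convergence.
\end{proof}

\section{Concluding remarks}

Under Poisson forcing, the readings of one station carry much more than a few source parameters. For the sensors treated here they give the distribution of the response to a single drop. When the drops fall uniformly near the station, this distribution determines every piecewise smooth Lipschitz planar lake. From dimension six on, it need not determine even a convex domain.

Several questions remain. We do not know whether Theorem \ref{main} holds in dimensions three, four and five, or whether uniformity near the station can be dropped. We know of no actual failure at the countably many excluded rates. Finally, our results concern uniqueness and consistency only. The proofs use long lags and short-time asymptotics, and they give no rate of convergence.

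\begin{thebibliography}{99}

\bibitem{Assaad} Assaad, O. J. (2026) Reconstruction of heat geometry from a scalar process. arXiv:2609.27967.

\bibitem{BCDS} Buser, P., Conway, J., Doyle, P. and Semmler, K.-D. (1994) Some planar isospectral domains. {\em Internat. Math. Res. Notices}, no. 9, 391--400.

\bibitem{Hard} {\em Can one hear the shape of a drum? Yes, if struck hard enough} (2026). Preprint, arXiv:2612.29008.

\bibitem{Cartan} Cartan, \'E. (1940) Sur des familles d'hypersurfaces isoparam\'etriques des espaces sph\'eriques \`a 5 et \`a 9 dimensions. {\em Rev. Univ. Nac. Tucum\'an A}, {\bf 1}, 5--22.

\bibitem{Davies} Davies, E. B. (1989) {\em Heat Kernels and Spectral Theory}. Cambridge University Press.

\bibitem{DS} Davies, E. B. and Simon, B. (1984) Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians. {\em J. Funct. Anal.}, {\bf 59}, 335--395.

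\bibitem{HILS} de Hoop, M. V., Ilmavirta, J., Lassas, M. and Saksala, T. (2021) Stable reconstruction of simple Riemannian manifolds from unknown interior sources. arXiv:2102.11799.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998) {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.

\bibitem{Dok} Dokmani\'c, I., Parhizkar, R., Walther, A., Lu, Y. M. and Vetterli, M. (2013) Acoustic echoes reveal room shape. {\em Proc. Natl. Acad. Sci. USA}, {\bf 110}, 12186--12191.

\bibitem{GWW} Gordon, C., Webb, D. and Wolpert, S. (1992) One cannot hear the shape of a drum. {\em Bull. Amer. Math. Soc.}, {\bf 27}, 134--138.

\bibitem{HLO} Helin, T., Lassas, M. and Oksanen, L. (2013) Inverse problem for the wave equation with a white noise source. arXiv:1308.4879.

\bibitem{Ibr} Ibragimov, I. A. (1977) On determining an infinitely divisible distribution function by its values on a half-line. {\em Teor. Veroyatnost. i Primenen.}, {\bf 22}, 393--399.

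\bibitem{Ilhe} Ilhe, P., Moulines, E., Roueff, F. and Souloumiac, A. (2015) Nonparametric estimation of mark's distribution of an exponential shot-noise process. arXiv:1506.08047.

\bibitem{ISTU} Ilmavirta, J., Saksala, T., Tarikere, A. and Uhlmann, G. (2026) Determination of wave speed from point sources. arXiv:2609.06225.

\bibitem{Kac} Kac, M. (1966) Can one hear the shape of a drum? {\em Amer. Math. Monthly}, {\bf 73}, 1--23.

\bibitem{KX} Kallianpur, G. and Xiong, J. (1995) {\em Stochastic Differential Equations in Infinite Dimensional Spaces}. IMS Lecture Notes--Monograph Series, {\bf 26}.

\bibitem{LP} Last, G. and Penrose, M. (2017) {\em Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LXZ} Liang, Q., Xiong, J. and Zhao, X. (2021) Statistical estimation and nonlinear filtering in environmental pollution. arXiv:2107.04592.

\bibitem{LR} Lii, K. S. and Rosenblatt, M. (1982) Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. {\em Ann. Statist.}, {\bf 10}, 1195--1208.

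\bibitem{TSJ} Taleb, A., Sol\'e, J. and Jutten, C. (2001) Quasi-nonparametric blind inversion of Wiener systems. {\em IEEE Trans. Signal Process.}, {\bf 49}, 917--924.

\bibitem{WX} Wyman, E. L. and Xi, Y. (2023) Can you hear your location on a manifold? arXiv:2304.04659.

\end{thebibliography}
\end{document}
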